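# Exact $\ell_0$ Relaxations at the Local Curvature

Claude

*Autonomous unpublished manuscript*

**Abstract.** Exact continuous relaxations of $\ell_0$-regularized criteria keep the global minimizers and discard some local ones. Bregman relaxations achieve this for non-quadratic data terms and box constraints, but they are separable and must be tuned to the worst curvature over the box. We construct a non-separable penalty from a metric evaluated at the current point. Computing it is a convex problem. For every matrix and every box, it is exact when the weights of the metric satisfy a scalar self-concordance inequality. This covers least squares, logistic regression, and the Kullback–Leibler divergence with any background, including zero. In the last case, the data part of the metric approaches the true Hessian as the counts grow. We also prove that there is no spurious sparse local minimizer, under restricted curvature bounds, if the $\ell_0$ solution is stable, has a separated support, and stays away from the nonzero bounds of the box. In two standard models, the stability required depends neither on the correlation between columns nor on the background.

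## I. Introduction

Let $A\in\mathbb R^{M\times N}$ and $-\infty\le l\le0\le u\le+\infty$, with $l<u$. We study the problem

$$\min_{x\in[l,u]^N} J_0(x):=F(x)+\lambda_0\|x\|_0,\qquad F(x):=\sum_{m=1}^M f_m([Ax]_m)+\frac{\lambda_2}{2}\|x\|^2,\tag{1}$$

where $\lambda_0>0$, $\lambda_2\ge0$, and $f_m$ measures the fit to an observation $y_m$.

**Assumption 1.** Each $f_m:\mathbb R\to\mathbb R\cup\{+\infty\}$ is convex and lower semicontinuous, and is $C^2$ on its domain, which is open. On the box, $F$ is bounded below and not identically $+\infty$.

Our examples are:

- least squares (LS), with $f_m(z)=\frac12(z-y_m)^2$;
- logistic regression (LR), with $f_m(z)=\log(1+e^z)-y_mz$ and $y_m\in\{0,1\}$;
- the Kullback–Leibler divergence (KL), with $f_m(z)=z+b_m-y_m\log(z+b_m)$, where $l=0$ and $A$, the counts $y_m$ and the backgrounds $b_m$ are nonnegative. For $y_m=0$, this function is affine on $\mathbb R$.

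An *exact relaxation* replaces $\lambda_0\|\cdot\|_0$ by a continuous penalty without changing the global minimizers or creating local ones.

### A. Related Works

The CEL0 penalty [5] and quadratic envelopes [6] are exact for LS, and the capped-$\ell_1$ penalty is exact for Lipschitz data terms [7]. Essafri, Calatroni and Soubies introduced the $\ell_0$ Bregman relaxation (B-rex) for general data terms [2], [3], and adapted it to boxes in [1]. It is a separable penalty built from convex generators $\psi_n$. Its exactness, including in the recent work [4], rests on the concavity condition

$$\partial_n^2F(x)<\psi_n''(x_n).\tag{CC}$$

This is required whenever the $n$-th penalty term lies strictly between $0$ and $\lambda_0$, for all values of the other coordinates.

The condition has two costs. It ignores that correlated columns can compensate for one another. It also uses the worst curvature over the box, which for KL involves $y_m/b_m^2$ even when the actual intensity is far above the background. Weighted CEL0 [8] avoids the second cost, but only after replacing KL by a quadratic approximation. The landscape results of [9], [10] depend on restricted lower curvature constants, which deteriorate with the correlation. For KL, they assume a positive background.

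Non-separable penalties that adapt to $A$ include sparse Bayesian learning [11] and the trace Lasso [12]. Our formula (4) has the variational form used in [11], with a trace in place of a log-determinant. This trace is the expected size of a determinantal random subset. When $F$ is an unconstrained positive definite quadratic and the metric is its Hessian, equality of optimal values can be read off the expectation formula of Mutný, Dereziński and Krause [13]. We claim no novelty for that case. Their formula requires a constant metric, and the associated rounding can leave the box. Our proof instead borrows self-concordance [14] and leverage estimates [15] from interior-point theory.

### B. Contributions and Outline

Section II defines the penalty. The main result, Theorem 2 in Section III, replaces (CC) by a condition that involves only the curvature at the current point. It applies to KL with zero background, where (CC) can be impossible to satisfy. For LR, constant weights are always admissible, and weights close to the true curvature are admissible when leverages are small. We then give necessary conditions for a local minimizer to survive, and extend global exactness to nonnegative measures.

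Section IV discusses computation. Section V gives conditions that exclude spurious sparse local minimizers, for the autoregressive design used in [1] and for a Poisson model. It also exhibits problems with one local minimizer for our relaxation and exponentially many for every B-rex satisfying (CC).

### C. Notations

We set $\alpha=\sqrt{2\lambda_0}$. Let $\mathcal X$ be the part of the box where $F$ is finite, and let $\mathcal X_s=\{x\in\mathcal X:\|x\|_0\le s\}$. The set of finite nonzero bounds is $\mathcal C\subseteq\{l,u\}$. An index $n$ is *saturated* if $x_n\in\mathcal C$. The *free support* of $x$ is $S=S(x)=\{n:x_n\notin\{l,0,u\}\}$.

We write $G_S$ for a principal submatrix, $A_S$ for a set of columns, $A_{m,S}$ for a row of $A_S$, and $\|h\|_G^2=h^TGh$. Finally, $\varphi(t)=\alpha t-t^2/2$ on $[0,\alpha]$ and $\varphi(t)=\lambda_0$ on $[\alpha,+\infty]$.

## II. The Local-Metric Penalty

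For each $m$, choose a positive $C^2$ weight $w_m$ on the domain of $f_m$. If $f_m$ is affine, we also allow $w_m\equiv0$. Fix any $\gamma>\lambda_2$. For $x\in\mathcal X$, define

$$G(x)=A^TW(x)A+D(x),\tag{2}$$

where $W$ and $D$ are diagonal, with

$$W_{mm}(x)=w_m([Ax]_m),\qquad D_{nn}(x)=\gamma+\sum_{c\in\mathcal C}\frac{11\lambda_0}{(x_n-c)^2}.$$

The last sum is the Hessian of a logarithmic barrier. It is infinite at saturated indices, and we use the convention $\infty\cdot0=0$.

The CEL0 profile satisfies $\varphi(t)=\min_r\{\alpha|r|t+\lambda_0(1-r)^2\}$. We replace the scalar $r$ by a matrix shared by all coordinates. Let $(g_n)_{n\in S}$ be any vectors with Gram matrix $G_S(x)$, and set

$$B_G(x)=\lambda_0(\|x\|_0-|S|)+\min_R\Big\{\alpha\sum_{n\in S}|x_n|\,\|Rg_n\|+\lambda_0\|I-R\|_F^2\Big\}.\tag{3}$$

Here $R$ ranges over square matrices. The relaxed criterion is $J_G=F+B_G$.

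**Proposition 1 (Basic properties).** *With $\Omega=\operatorname{diag}(\omega)$, the minimum in (3) equals*

$$\min_{\omega\in[0,\infty)^S}\Big\{\tfrac12x_S^T\Omega x_S+\lambda_0\operatorname{tr}\big[G_S(G_S+\Omega)^{-1}\big]\Big\}.\tag{4}$$

*The penalty $B_G$ is continuous on $\mathcal X$, and*

$$0\le B_G(x)\le\sum_n\varphi\big(|x_n|\sqrt{G_{nn}(x)}\big)\le\lambda_0\|x\|_0.\tag{5}$$

*Proof.* See Appendix A. ∎

## III. Exact Relaxation Properties

### A. Main Result

For $x\in\mathcal X$, let $v_m(x)=A_{m,S}\,G_S(x)^{-1}A_{m,S}^T$.

**Theorem 2 (Exactness at the local curvature).** *Let $s\le N$ with $\mathcal X_s\neq\emptyset$. Suppose that, for every $x\in\mathcal X_s$ and every $m$ with $w_m\not\equiv0$,*

$$f_m''+\alpha\sqrt{v_m(x)}\,|w_m'|+\frac{\lambda_0}{4}v_m(x)\,(w_m'')_+<w_m\quad\text{at }[Ax]_m.\tag{LC}$$

*Then $J_G$ and $J_0$ have the same infimum and the same global minimizers over $\mathcal X_s$. Every local minimizer $x$ of $J_G$ over $\mathcal X_s$ satisfies $J_G(x)=J_0(x)$ and is a local minimizer of $J_0$ over $\mathcal X_s$.*

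*Proof.* See Appendix B. ∎

Problem (1) is the case $s=N$. Since $v_m\le1/w_m$, condition (LC) holds for every matrix, every box and every $s$ as soon as

$$f_m''+\alpha\frac{|w_m'|}{\sqrt{w_m}}+\frac{\lambda_0}{4}\frac{(w_m'')_+}{w_m}<w_m\quad\text{on }\operatorname{dom}f_m\tag{SC}$$

for each nonzero weight. This inequality limits how fast the weight varies, as in self-concordance. It does not require $f_m''$ to be bounded.

**Proposition 3 (Admissible weights).**

1. *Constant weights $w_m>1$ for LS, and $w_m>1/4$ for LR, satisfy (SC).*
2. *For KL and any $b_m\ge0$, take $w_m\equiv0$ if $y_m=0$. Otherwise, (SC) holds with*
$$w_m(z)=\frac{(\sqrt{y_m}+3\alpha)^2}{(z+b_m)^2}=\Big(1+\frac{3\alpha}{\sqrt{y_m}}\Big)^2f_m''(z).\tag{6}$$
3. *For LR, let $0<\varepsilon\le1$. Suppose that $A_{m,S}(A_S^TA_S+\gamma I)^{-1}A_{m,S}^T\le\varepsilon^3/(18\lambda_0)$ for all $m$ and all $|S|\le s$. Then $w_m=(1+\varepsilon)f_m''+\varepsilon$ satisfies (LC) on $\mathcal X_s$.*

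*Proof.* The first claim is immediate. For $w_m=\eta/(z+b_m)^2$, condition (SC) reads $y_m+2\alpha\sqrt\eta+\frac32\lambda_0<\eta$. This is $(\sqrt\eta-\alpha)^2>y_m+\frac72\lambda_0$, which (6) satisfies.

For LR, we have $|f_m'''|\le f_m''$ and $f_m''''\le f_m''$. Also $G_S\succeq\varepsilon(A_S^TA_S+\gamma I)$, so $\alpha\sqrt{v_m}\le\varepsilon/3$. The left side of (LC) is therefore at most $(1+2\varepsilon/3+\varepsilon^2/36)f_m''<w_m$. ∎

**Remark 1.** The barrier cannot be dropped. Take $N=1$, the box $[0,u]$ and $F(x)=-cx$ with $0<c<\lambda_0/u$. Then $0$ minimizes $J_0$, and the slope of $B_G$ at $0$ is $\alpha\sqrt{G(0)}$. Exactness for all such $c$ forces $G(0)\ge\lambda_0/(2u^2)$.

**Remark 2.** The penalty $B_G$ need not lie below a given B-rex satisfying (CC), but the two can be combined. Both relaxed criteria lie below $J_0$ and equal it at their local minimizers. Their pointwise minimum is therefore exact, and it retains only the local minimizers common to both.

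### B. Surviving Local Minimizers

For an unsaturated index $n$, define

$$\chi_n(x)=\min\big\{\|h\|_{G(x)}^2:\ h_n=1,\ \operatorname{supp}h\subseteq S\cup\{n\}\big\}.\tag{7}$$

This is the curvature along coordinate $n$ that remains after the free coefficients are refitted.

**Proposition 4 (Thresholds).** *In the setting of Theorem 2, let $x$ be a local minimizer of $J_G$, and assume that $s=N$ or $\|x\|_0<s$. Then*

$$\partial_nF(x)=0\quad\text{and}\quad|x_n|\sqrt{\chi_n(x)}\ge\alpha\qquad\text{for }n\in S,\tag{8}$$

$$-t\,\partial_nF(x)\le\alpha|t|\sqrt{\chi_n(x)}\qquad\text{for }x_n=0\text{ and all real }t\in[l,u].\tag{9}$$

*Proof.* See Appendix C. ∎

For KL, these conditions nearly imply the stopping criterion of single best replacement [16], in which all amplitudes are re-optimized after each change of support.

**Corollary 5.** *Consider KL with the weights (6), any matrix and any backgrounds. Suppose that every positive count is at least $Y\ge200\lambda_0$. Let $x$ be a local minimizer of $J_G$ over the box. If the support of $x'\in\mathcal X$ is obtained from that of $x$ by adding or removing one index, then*

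$$J_0(x')\ge J_0(x)-13\lambda_0\sqrt{2\lambda_0/Y}-\alpha\|x'-x\|_{D(x)}.\tag{10}$$

*Proof.* See Appendix C. ∎

When $u=+\infty$, the last term is $\alpha\sqrt\gamma\,\|x'-x\|$. If also $\lambda_2=0$, then $\gamma$ may be arbitrarily small.

### C. Extension to Measures

Condition (SC) does not involve the columns of $A$, so the construction extends off the grid. Let $\mathcal T$ be a compact metric space and let $a:\mathcal T\to\mathbb R^M$ be continuous. For a finite nonnegative measure $\nu$, put $A\nu=\int a\,d\nu$ and $F(\nu)=\sum_mf_m([A\nu]_m)$. Assume that $F$ is bounded below and finite somewhere. Define $J_0(\nu)=F(\nu)+\lambda_0|\operatorname{supp}\nu|$ and

$$B(\nu)=\min_{R\in\mathbb R^{M\times M}}\Big\{\alpha\int\|RW(\nu)^{1/2}a(t)\|\,d\nu(t)+\lambda_0\|I-R\|_F^2\Big\}.$$

**Corollary 6.** *Under (SC), $B$ is weak-\* continuous where $F$ is finite, and $\inf(F+B)=\inf J_0$. Every minimizer of $J_0$ minimizes $F+B$. Conversely, for every minimizer $\nu$ of $F+B$, some minimizer of $J_0$ has the same values $[A\nu]_m$ for all $m$ with $w_m\not\equiv0$.*

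*Proof.* See Appendix D. ∎

## IV. Minimizing $J_G$

### A. Evaluating the Penalty

Set $H=(G_S+\Omega)^{-1}$ and $Q=HG_SH$. The objective in (4) has gradient $(x_n^2/2-\lambda_0Q_{nn})_n$. Its Hessian is $2\lambda_0H\circ Q$, where $\circ$ is the entrywise product, and this is positive definite by the Schur product theorem. Evaluating $B_G$ is thus a smooth, strictly convex problem in $|S|$ variables. A Schur complement turns it into a semidefinite program with one block of size $2|S|$.

### B. Reweighting

Let $g_n(x)$ be the $n$-th column of the matrix obtained by stacking $W(x)^{1/2}A$ and $D(x)^{1/2}$. For fixed $R$, the function

$$x\mapsto F(x)+\alpha\sum_n\|Rg_n(x)\|\,|x_n|+\lambda_0\|I-R\|_F^2$$

majorizes $J_G$ at points with no saturated index, with equality where $R$ is optimal. This gives an analogue of the reweighted $\ell_1$ scheme used in [1], with weights that depend on $x$.

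If a method stops at a point with $J_G(x)<J_0(x)$, then some optimal $\omega_n$ is positive. Under (LC), Appendix B shows that a small step along $He_n$ or $-He_n$ strictly decreases $J_G$. We do not analyze the convergence of these schemes.

## V. Landscape on Benchmark Models

### A. Stable Solutions

Fix $x^\circ\in\mathcal X_s$. For $x\in\mathcal X_s$, let $k_-=|\operatorname{supp}x^\circ\setminus\operatorname{supp}x|$ and $k_+=|\operatorname{supp}x\setminus\operatorname{supp}x^\circ|$. In the spirit of [18], we call $x^\circ$ *$\Gamma$-stable on $\mathcal X_s$* if

$$F(x)-F(x^\circ)\ge\Gamma\lambda_0k_--\frac{\lambda_0}{\Gamma}k_+\qquad\text{for all }x\in\mathcal X_s.\tag{11}$$

For $\Gamma=1$, this says exactly that $x^\circ$ minimizes $J_0$ on $\mathcal X_s$. For $\rho\in[0,1)$, let $\Sigma=(\rho^{|i-j|})_{i,j}$, which is the identity when $\rho=0$.

**Theorem 7 (No spurious local minimizers).** *Assume (SC), and let $0<\mu\le L$. Let $x^\circ$ be $(33L/\mu)$-stable on $\mathcal X_s$, with $\rho^{|i-j|}\le1/2$ for distinct $i,j\in\operatorname{supp}x^\circ$. If $\mathcal C\ne\emptyset$, suppose that $0$ and all entries of $x^\circ$ are at distance at least $2\delta>0$ from $\mathcal C$, where*

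$$\mu(1-\rho^2)\delta^2\ge100\big(\lambda_0+\alpha\sqrt L\,\|x^\circ\|_\infty\big).\tag{12}$$

*Let $x\in\mathcal X_s$ be a local minimizer of $J_G$ over the box such that*

$$F(x^\circ)-F(x)-\langle\nabla F(x),x^\circ-x\rangle\ge\frac\mu2\|x-x^\circ\|_\Sigma^2,\tag{13}$$

$$g^T(A^TW(x)A+\gamma I)g\le L\|g\|_\Sigma^2\quad\text{whenever }\|g\|_0\le2.\tag{14}$$

*Then $x=x^\circ$.*

*Proof.* See Appendix E. The argument balances missed and false indices, as in analyses of forward–backward selection [17]. ∎

The stability factor does not depend on the conditioning of $\Sigma$. Below, $c$ and $C$ denote sufficiently small and sufficiently large absolute constants.

### B. Correlated Gaussian Design

Consider LS with $\lambda_2=0$ and $N\ge2$. As in [1], the rows of $A$ are independent $\mathcal N(0,\Sigma)$ vectors, and $y=Ax^*+\xi$ with independent noise $\xi\sim\mathcal N(0,\sigma^2I)$. Take a constant weight in $(1,2]$ and $0<\gamma\le M(1-\rho)$.

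**Corollary 8.** *Let $s=\lfloor cM/\log N\rfloor$ and $1\le\|x^*\|_0\le s/2$. Assume that $\rho^{|i-j|}\le1/2$ for distinct $i,j\in\operatorname{supp}x^*$, and that*

$$\lambda_0\ge C\sigma^2\log N,\qquad M(1-\rho^2)\min_{x_n^*\neq0}|x_n^*|^2\ge C\lambda_0,\qquad\min(-l,u)\ge\frac{3\|x^*\|_\infty}{(1-\rho^2)^{1/4}}.$$

*With probability at least $1-C/N$, the least-squares fit on $\operatorname{supp}x^*$ is the global minimizer of $J_0$, and it is the only local minimizer of $J_G$ with at most $s$ nonzero entries.*

*Proof.* See Appendix F. ∎

Moving a spike of amplitude $X$ to an adjacent index changes the law of $(A,y)$ by a relative entropy of $MX^2(1-\rho)/\sigma^2$. For $\lambda_0=C\sigma^2\log N$, the condition on squared amplitudes is therefore within a factor $O(\log N)$ of what any support recovery method needs, uniformly in $\rho$.

### C. Poisson Data with Small Background

Consider KL on $[0,\infty)^N$ with $\lambda_2=0$ and the weights (6). Suppose that the entries of $A$ lie in $[1,2]$ and that the counts lie in $[Y,4Y]$, with $Y\ge300\lambda_0$. Let $b_m=b\in[0,Y/2]$ and $0<\gamma\le M/Y$.

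**Corollary 9.** *Assume that $\|Ag\|^2\ge c_AM\|g\|^2$ whenever $\|g\|_0\le2s$, where $c_A>0$. If $x^\circ\neq0$ is $(C/c_A)$-stable on $\mathcal X_s$, then no other point of $\mathcal X_s$ is a local minimizer of $J_G$ over the box.*

*Proof.* See Appendix F. ∎

### D. Comparison with B-rex

**Proposition 10.**

1. *Consider LS with $\lambda_2=0$, $A^TA=\Sigma$, $\rho\ge0.9$ and $y=Ax^*$. Let $x^*$ have $k$ nonzero entries, all equal to $X>0$, at indices less than $N$ that satisfy $\rho^{|i-j|}\le1/2$ pairwise. Suppose that*
$$\frac{C\lambda_0}{1-\rho^2}\le X^2\le\frac{\lambda_0}{(1-\rho^2)^2},\qquad\min(-l,u)\ge\frac{3X}{(1-\rho^2)^{1/4}}.$$
*With a constant weight in $(1,2]$ and $0<\gamma\le1-\rho$, the only local minimizer of $J_G$ on the whole box is $x^*$. Every B-rex relaxation satisfying (CC) has at least $2^k$ local minimizers.*
2. *In the model of Section V-C, let $0<b<\lambda_0/(14M)$. Every B-rex satisfying (CC) retains each nonzero local minimizer of $J_0$ whose nonzero entries exceed $b$. For $b=0$, no generator satisfies (CC).*

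*Proof.* See Appendix G. ∎

## VI. Conclusion

An exact relaxation of (1) does not need a global curvature bound. A sufficiently slowly varying local metric is enough, and the box enters through a barrier. Under the assumptions of Section V, this removes all spurious sparse local minimizers, including in regimes where B-rex keeps many.

The price is a convex program for each evaluation of the penalty. The landscape results do not cover solutions that touch a nonzero bound, and their constants are not optimized. Convergent algorithms and a numerical assessment remain to be developed.

## Appendix

### A. Proof of Proposition 1

We have $\alpha|x_n|\|Rg_n\|=\inf_{\omega_n>0}\{\frac12\omega_nx_n^2+\lambda_0\|Rg_n\|^2/\omega_n\}$. With $Z=\sum_ng_ng_n^T/\omega_n$,

$$\min_R\big\{\|RZ^{1/2}\|_F^2+\|I-R\|_F^2\big\}=\operatorname{tr}[Z(I+Z)^{-1}]=\operatorname{tr}[G_S(G_S+\Omega)^{-1}],$$

and the minimum is attained at $R=(I+Z)^{-1}$. This gives (4) as an infimum over $\omega>0$, even for a singular Gram matrix. Since $G_S\succeq\gamma I$ and $x_n\ne0$ on $S$, the objective is continuous and coercive on $[0,\infty)^S$, so its minimum is attained.

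Write $T_S$ for the trace in (4) and $\beta_S$ for the minimum. Fix $n\in S$. Let $h$ minimize $\|h\|_G^2+\sum_{i\ne n}\omega_ih_i^2$ subject to $h_n=1$ and $\operatorname{supp}h\subseteq S$. Call the minimal value $\chi$, and put $q=\|h\|_G^2$. Block inversion gives

$$T_S=T_{S\setminus n}+\frac{q}{\chi+\omega_n}.\tag{15}$$

Let $g=G_{S\setminus n,n}$, and let $K$ be the inverse of $(G+\Omega)_{S\setminus n}$. Then $\chi=G_{nn}-g^TKg$ and $q=\chi-g^TK\Omega_{S\setminus n}Kg$. Since $K\Omega_{S\setminus n}K\preceq K\preceq I/\gamma$,

$$G_{nn}-2\|g\|^2/\gamma\le q\le\chi\le G_{nn}.$$

Moreover, $\min_{\omega\ge0}\{\frac12\omega t^2+\lambda_0\chi/(\chi+\omega)\}=\varphi(|t|\sqrt\chi)$. It follows that

$$\Big(1-\frac{2\|g\|^2}{\gamma G_{nn}}\Big)_+\varphi\big(|x_n|\sqrt{G_{nn}}\big)\le\beta_S-\beta_{S\setminus n}\le\varphi\big(|x_n|\sqrt{G_{nn}}\big).\tag{16}$$

The same holds for subsets of $S$, and iterating proves (5).

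Now let $x'\to x$ in $\mathcal X$. The off-diagonal entries of $G(x')$ stay bounded. An index in $S(x')\setminus S(x)$ is of one of two kinds. Either $x_n'\to0$ and $G_{nn}$ stays bounded, or $x_n'$ tends to a point of $\mathcal C$ and $G_{nn}\to\infty$. By (16), it contributes $o(1)$ or $\lambda_0+o(1)$, respectively. The remaining term $\beta_{S(x)}$ is continuous at $x$, because its minimization can be restricted locally to a fixed compact set. Hence $B_G(x')\to B_G(x)$. ∎

### B. Proof of Theorem 2

**Lemma 11 (A concave direction).** *Suppose that (LC) holds at $x$ and that $B_G(x)<\lambda_0\|x\|_0$. Then some $h$ supported on $S$ satisfies $J_G(x+th)+J_G(x-th)<2J_G(x)$ for all small $t\neq0$.*

*Proof.* Only coordinates in $S$ vary, and we restrict all matrices to $S$. Write

$$\nabla^2F=\sum_if_i''\,p_ip_i^T,\qquad G=\sum_iw_i\,p_ip_i^T.$$

There are three kinds of terms:

- data terms with $w_m\not\equiv0$, for which $p_i=A_{m,S}^T$;
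- ridge terms, with $p_i=e_n$, $f_i''=\lambda_2$ and $w_i=\gamma$;
- barrier terms, with $p_i=e_n$, $f_i''=0$ and $w_i=11\lambda_0(x_n-c)^{-2}$.

Put $v_i=p_i^TG^{-1}p_i\le1/w_i$. Every term satisfies the inequality (LC). This is the hypothesis for data terms. It follows from $\lambda_2<\gamma$ for ridge terms, and from $2\sqrt{22}+\frac32<11$ for barrier terms.

*The direction.* Let $\omega$ be optimal in (4). The choice $\omega=0$ gives the value $\lambda_0|S|$, so some $\omega_n$ is positive. Set

$$H=(G+\Omega)^{-1},\quad P=H\Omega H,\quad Q=HGH,\quad z=He_n,\quad h=-x_nz.$$

Then $P+Q=H$, and stationarity in $\omega_n$ gives

$$x_n^2=2\lambda_0Q_{nn}=\alpha^2\|z\|_G^2.\tag{17}$$

With $E=e_ne_n^T$, define for small $t$

$$T(t)=|S|-\operatorname{tr}\big[(\Omega+tE)(G(x+th)+\Omega+tE)^{-1}\big],$$

$$\Phi(t)=F(x+th)+\tfrac12(x+th)^T(\Omega+tE)(x+th)+\lambda_0T(t).$$

By (4), $\Phi(t)+\lambda_0(\|x\|_0-|S|)\ge J_G(x+th)$, with equality at $t=0$. It suffices to show that $\Phi''(0)<0$.

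*The second derivative.* Put $\zeta_i=p_i^Th$. The derivatives of the metric along $h$ are

$$\dot G=\sum_iw_i'\zeta_i\,p_ip_i^T,\qquad\ddot G=\sum_iw_i''\zeta_i^2\,p_ip_i^T.$$

Differentiating the inverse twice gives

$$\begin{aligned}T''(0)&=2z^T(\dot G+E)z-2\operatorname{tr}\big[P(\dot G+E)H(\dot G+E)\big]+\operatorname{tr}(P\ddot G)\\&=2H_{nn}Q_{nn}+2r^T\dot Gz-2\operatorname{tr}(P\dot GH\dot G)+\operatorname{tr}(P\ddot G),\end{aligned}$$

where $r=(Q-P)e_n$. The first two terms of $\Phi$ have second derivative

$$h^T(\nabla^2F+\Omega)h+2x_nh_n=h^T(\nabla^2F-G)h-x_n^2H_{nn}.$$

By (17), the term $-x_n^2H_{nn}$ cancels $2\lambda_0H_{nn}Q_{nn}$. Since $\operatorname{tr}(P\dot GH\dot G)\ge0$,

$$\Phi''(0)\le\sum_i(f_i''-w_i)\zeta_i^2+2\lambda_0r^T\dot Gz+\lambda_0\operatorname{tr}(P\ddot G).\tag{18}$$

*The variation of the metric.* Let $\Pi=G^{1/2}HG^{1/2}$, so that $0\prec\Pi\preceq I$. Since $G^{1/2}r=(2\Pi-I)G^{1/2}z$, equation (17) gives $\|r\|_G\le\|z\|_G=|x_n|/\alpha$. Hence $|p_i^Tr|\le\sqrt{v_i}\,|x_n|/\alpha$. Using $p_i^Tz=-\zeta_i/x_n$, we obtain

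$$2\lambda_0r^T\dot Gz\le\alpha\sum_i\sqrt{v_i}\,|w_i'|\,\zeta_i^2.$$

Also $G^{1/2}PG^{1/2}=\Pi-\Pi^2\preceq I/4$. Thus $0\le p_i^TPp_i\le v_i/4$, and

$$\operatorname{tr}(P\ddot G)\le\tfrac14\sum_iv_i(w_i'')_+\zeta_i^2.$$

Substituting in (18) yields

$$\Phi''(0)\le\sum_i\Big(f_i''+\alpha\sqrt{v_i}\,|w_i'|+\frac{\lambda_0}4v_i(w_i'')_+-w_i\Big)\zeta_i^2.$$

Every bracket is negative, and $\sum_iw_i\zeta_i^2=\|h\|_G^2>0$. Therefore $\Phi''(0)<0$. ∎

This proof remains valid for $\gamma=\lambda_2=0$, with the ridge terms omitted, provided that $G_S\succ0$.

We now prove the theorem. Small steps along $h$ stay in $\mathcal X_s$. By Lemma 11, a local minimizer $x$ of $J_G$ therefore satisfies $J_G(x)=J_0(x)$. Since $J_G\le J_0$, it is a local minimizer of $J_0$.

For $0<\epsilon<\gamma-\lambda_2$, the same argument applies to $J_G+\frac\epsilon2\|\cdot\|^2$, with the same metric. Extended by $+\infty$ outside $\mathcal X_s$, this function is lower semicontinuous and coercive. It thus has a minimizer $x_\epsilon$, and for all $x\in\mathcal X_s$,

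$$J_G(x)+\tfrac\epsilon2\|x\|^2\ge J_G(x_\epsilon)=J_0(x_\epsilon)\ge\inf_{\mathcal X_s}J_0.$$

Letting $\epsilon\to0$ shows that the infima agree. A global minimizer of $J_0$ minimizes $J_G$ because $J_G\le J_0$. A global minimizer of $J_G$ minimizes $J_0$ because the two functions agree there. ∎

### C. Proofs of Proposition 4 and Corollary 5

*Proposition 4.* By Theorem 2, $x$ is a local minimizer of $J_0$, so $\partial_nF(x)=0$ on $S$. Moreover, $\omega=0$ is optimal in (4). Hence $x_n^2/2\ge\lambda_0(G_S^{-1})_{nn}=\lambda_0/\chi_n$, which proves (8).

If $x_n=0$, apply (15) at $x+te_n$ with $\omega=0$ on $S$. Then $q=\chi\to\chi_n(x)$ as $t\to0$, so

$$B_G(x+te_n)\le B_G(x)+\alpha|t|\sqrt{\chi_n(x)}+o(|t|).$$

Local minimality gives (9). ∎

*Corollary 5.* Put $h=x'-x$, $e=\alpha/\sqrt Y\le1/10$ and $\theta=1+3e$. We may assume that $h$ vanishes at saturated indices, since otherwise (10) is trivial. For $y_m>0$, let $r_m=[Ah]_m/([Ax]_m+b_m)$. Define $t\ge0$ by $\alpha^2t^2=\sum_my_mr_m^2$. Then $|r_m|\le et$ and

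$$\|h\|_G\le\theta\alpha t+\|h\|_D.$$

The inequality $r-\log(1+r)\ge r^2/(2+2|r|)$ gives

$$F(x')-F(x)\ge\langle\nabla F(x),h\rangle+\frac{\lambda_0t^2}{1+et}.$$

If one index is added, (7)–(9) give $\langle\nabla F(x),h\rangle\ge-\alpha\|h\|_G$. Then (10) follows from

$$2\theta t-\frac{t^2}{1+et}=\frac{2\theta t-(1-2e\theta)t^2}{1+et}\le\frac{\theta^2}{1-2e\theta}\le1+13e.$$

If one index is removed, (7) and (8) give $\langle\nabla F(x),h\rangle=0$ and $\|h\|_G\ge\alpha$. With $d=\|h\|_D/\alpha$, we get $t\ge(1-d)_+/\theta$. Therefore

$$F(x')-F(x)\ge\frac{\lambda_0(1-d)_+^2}{\theta^2(1+e)}\ge\lambda_0(1-2d-7e),$$

which again implies (10). ∎

### D. Proof of Corollary 6

Comparison with $R=0$ restricts the minimum to the compact set $\|I-R\|_F^2\le M$. This gives continuity. Taking for $R$ the projector orthogonal to the weighted atoms gives $B(\nu)\le\lambda_0|\operatorname{supp}\nu|$.

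Fix $\nu$ with $F(\nu)<\infty$ and an optimal $R$. By Carathéodory's theorem, some finitely supported $\nu'\ge0$ has the same integrals of $a$ and of $\|RW(\nu)^{1/2}a\|$ as $\nu$. Hence $(F+B)(\nu')\le(F+B)(\nu)$. Apply Theorem 2 to the atoms of $\nu'$, with bounds $l=0$, $u=\infty$ and any $\gamma>0$. For fixed $\omega>0$, the objective in (4) is continuous as $\gamma\to0$. It follows that $(F+B)(\nu')\ge\inf J_0$. Thus the infima agree, and minimizers of $J_0$ minimize $F+B$.

Suppose now that $\nu$, and hence $\nu'$, minimizes $F+B$. If the vectors $W^{1/2}a(t)$ on $\operatorname{supp}\nu'$ are linearly dependent, vary the masses along a dependence relation. This preserves $W$ and every $[A\nu']_m$ with $w_m\not\equiv0$. With $R$ fixed, the objective is affine along this line and minimal at an interior point, so it is constant. We may therefore move until one mass vanishes.

Repeating this step yields a minimizer with a positive definite Gram matrix. By Lemma 11 with $\gamma=0$, its penalty equals $\lambda_0$ times its number of atoms. It therefore minimizes $J_0$. ∎

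### E. Proof of Theorem 7

Let $U$ be a set of indices. For $n\in U$, choose a nearest other element $n'$ of $U$, and put $r_n=\rho^{|n-n'|}$. Set $r_n=0$ if $|U|=1$. We claim that every $h$ supported on $U$ satisfies

$$\sum_{n\in U}(1-r_n^2)h_n^2\le4\|h\|_\Sigma^2.\tag{19}$$

Indeed, $\Sigma$ is the covariance of a Gaussian Markov chain, so $\Lambda=\Sigma_U^{-1}$ is tridiagonal. Let $a$ and $b$ be the correlations of $n$ with its two neighbors in $U$, taken as zero for an absent neighbor. Then

$$\Lambda_{nn}=\frac1{1-a^2}+\frac1{1-b^2}-1\le\frac2{1-r_n^2}.$$

Conjugating $\Lambda$ by alternating signs gives $2\operatorname{diag}\Lambda-\Lambda\succ0$. Inverting the inequality $\Lambda\prec2\operatorname{diag}\Lambda$ proves (19).

Now take $h=x-x^\circ$, $U=\operatorname{supp}x\cup\operatorname{supp}x^\circ$ and $\mathcal E=\|h\|_\Sigma^2$. Let $K=\operatorname{supp}x^\circ\setminus\operatorname{supp}x$. Let $V$ be the set of indices with $\operatorname{dist}(x_n,\mathcal C)<\delta$. If $\mathcal C=\emptyset$, then $V$ is empty and all terms involving $1/\delta^2$ below are zero. On $V$ we have $|h_n|>\delta$, so (19) gives

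$$|V|\le\frac{4\mathcal E}{(1-\rho^2)\delta^2}.\tag{20}$$

Outside $V$, the barrier part of $D_{nn}$ is at most $22\lambda_0/\delta^2\le0.22L(1-\rho^2)$, by (12). Thus $\chi_n\le1.22L$ for $n\notin V$, by (14).

Call $n\in U\setminus V$ *regular* if $r_n\le1/2$ or $n'\in\operatorname{supp}x\setminus V$. Testing (7) with $e_n$ in the first case, and with $e_n-r_ne_{n'}$ in the second, gives

$$\chi_n\le2L(1-r_n^2)\qquad\text{for regular }n.\tag{21}$$

*Missed indices.* By separation, an irregular $n\in K$ has $n'\in V$. Each index is the nearest neighbor of at most two others, so there are at most $2|V|$ such $n$.

At saturated indices, $h_n\partial_nF(x)\le0$, because $x$ is a local minimizer of $J_0$. Hence (13) and Proposition 4, followed by (19) and (21), give

$$F(x)-F(x^\circ)+\frac\mu2\mathcal E\le\alpha\sum_{n\in K}|h_n|\sqrt{\chi_n}\le\alpha\sqrt{8Lk_-\mathcal E}+2\alpha\sqrt{2L}\,\|x^\circ\|_\infty|V|.$$

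The first term on the right is at most $\mu\mathcal E/8+32(L/\mu)\lambda_0k_-$. The second is at most $\mu\mathcal E/8$, by (12) and (20). Therefore

$$F(x)-F(x^\circ)+\frac\mu4\mathcal E\le32\frac L\mu\lambda_0k_-.\tag{22}$$

*False indices.* An irregular index of $\operatorname{supp}x\setminus\operatorname{supp}x^\circ$ either lies in $V$ or has its nearest neighbor in $V\cup K$. There are at most $3|V|+2k_-$ such indices. A regular one satisfies $\lambda_0\le L(1-r_n^2)h_n^2$, by (8) and (21). Using (19), (20) and (12), we get

$$\lambda_0k_+\le2\lambda_0k_-+3\lambda_0|V|+4L\mathcal E\le2\lambda_0k_-+5L\mathcal E.\tag{23}$$

Combining (11), (22) and (23), with $\Gamma=33L/\mu$, gives

$$\Big(\frac L\mu-\frac2\Gamma\Big)\lambda_0k_-+\Big(\frac14-\frac5{33}\Big)\mu\mathcal E\le0.$$

Both coefficients are positive, so $\mathcal E=0$ and $x=x^\circ$. ∎

### F. Proofs of Corollaries 8 and 9

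*Corollary 8.* We use two standard bounds. For $d\le M$, the singular values of an $M\times d$ standard Gaussian matrix lie within $\sqrt d+t$ of $\sqrt M$ with probability at least $1-2e^{-t^2/2}$ [19]. A chi-square variable with $d$ degrees of freedom exceeds $d+2\sqrt{dt}+2t$ with probability at most $e^{-t}$ [20].

Let $S^*=\operatorname{supp}x^*$, let $x^\circ$ be the least-squares fit on $S^*$, and let $P_U$ project onto the range of $A_U$. By union bounds, the following hold together with probability at least $1-C/N$:

- $\frac M2\|g\|_\Sigma^2\le\|Ag\|^2\le2M\|g\|_\Sigma^2$ whenever $\|g\|_0\le2s$;
- $\|(P_U-P_{S^*})\xi\|^2\le12\sigma^2|U\setminus S^*|\log N$ for all $U\supseteq S^*$;
- $\|\xi\|^2\le2\sigma^2M$;
- $\|x^\circ-x^*\|_\infty\le7\sigma\sqrt{(\log N)/M}$.

The first event comes from the singular values of $A_U\Sigma_U^{-1/2}$. The last is a Gaussian tail bound, using $A_{S^*}^TA_{S^*}\succeq(3M/32)I$, which follows from the first event and (19).

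In particular, $|x_n^\circ-x_n^*|\le|x_n^*|/2$ on $S^*$. Conditions (13) and (14) hold on $\mathcal X_s$ with $\mu=M/2$ and $L=5M$. For large $C$, condition (12) holds with $2\delta=\|x^*\|_\infty(1-\rho^2)^{-1/4}$.

For $x\in\mathcal X_s$, put $h=x-x^\circ$ and $U=\operatorname{supp}x\cup S^*$. By (19),

$$\begin{aligned}F(x)-F(x^\circ)&\ge\tfrac14\|Ah\|^2-\|(P_U-P_{S^*})\xi\|^2\\&\ge\frac{M(1-\rho^2)}{128}\min_{n\in S^*}|x_n^*|^2\,k_--12\sigma^2k_+\log N.\end{aligned}$$

Thus $x^\circ$ is $330$-stable on $\mathcal X_s$, and Theorem 7 applies. Finally, $J_0(x^\circ)\le\sigma^2M+\lambda_0s/2\le\lambda_0s$, whereas $J_0>\lambda_0s$ outside $\mathcal X_s$. So $x^\circ$ is a global minimizer of $J_0$, and hence of $J_G$. ∎

*Corollary 9.* Let $x\ne0$ be a local minimizer of $J_0$, and put $z_m=[Ax]_m+b$. Stationarity gives $\sum_m[Ax]_m(1-y_m/z_m)=0$. Hence some $z_m$ is at least $Y$, and some $z_m$ is at most $4Y$. Since $\max_mz_m\le2\min_mz_m$,

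$$Y/2\le z_m\le8Y\qquad\text{for all }m.\tag{24}$$

This applies to $x^\circ$, by stability, and to every nonzero local minimizer of $J_G$. On this range, $f_m''\ge1/(64Y)$ and $w_m\le36/Y$. Theorem 7 therefore applies with $\rho=0$, $\mu=c_AM/(64Y)$ and $L=289M/Y$.

It remains to exclude $x=0$. If $b=0$, then $F(0)=+\infty$. Otherwise, $-\partial_nF(0)\ge MY/(2b)$ and $\chi_n(0)\le37MY/b^2$. As $Y\ge300\lambda_0$, this contradicts (9). ∎

### G. Proof of Proposition 10

We use the formula of [1, Proposition 1]. When the box does not truncate it, the $n$-th B-rex term $\beta$ increases from $0$ to $\lambda_0$ on an interval $[0,\tau]$ and is then constant. On $(0,\tau)$ it satisfies $\beta''=-\psi_n''$. Moreover, $\beta'(\tau)=0$ and $\lambda_0=\int_0^\tau t\psi_n''(t)\,dt$. The negative side is analogous.

*Part 1.* By (19), $F(x)\ge(1-\rho^2)X^2k_-/8$, while $F(x^*)=0$. For large $C$, the point $x^*$ is therefore the global minimizer, and Theorem 7 applies with $s=N$, $\mu=1$, $L=3$ and $\delta=X(1-\rho^2)^{-1/4}$. This proves the claim about $J_G$.

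Condition (CC) gives $\psi_n''>1$. Hence $\tau\le\alpha$, and there is no truncation. Also $\lambda_0=\int_0^\tau\beta'\le\int_0^\tau\beta'(-\beta'')=\beta'(0^+)^2/2$, so the slope at the origin is at least $\alpha$.

Move any subset of the spikes one index to the right. Call the new support $U$, and let $x$ be the least-squares fit on $U$. Let $(Z_n)$ be the Gaussian chain with covariance $\Sigma$. The regression of one of its variables on a set of others uses only the two nearest neighbors, one on each side. If their correlations with it are $a$ and $b$, the coefficients are

$$\frac{a(1-b^2)}{1-a^2b^2}\quad\text{and}\quad\frac{b(1-a^2)}{1-a^2b^2},$$

both in $[0,1]$. For a moved spike, $b=\rho$ and $a\le5/9$, so the second coefficient exceeds $1/2$. Thus all entries of $x$ on $U$ lie in $[X/2,2X]\subset(\alpha,u)$.

For $n\notin U$,

$$-\partial_nF(x)=X\sum_{j\text{ moved}}\operatorname{Cov}(Z_n,Z_j\mid Z_U).$$

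Each gap of $U$ contains the original position of at most one moved spike, so at most one term is nonzero. That covariance equals a regression coefficient times $\operatorname{Var}(Z_j\mid Z_U)\le1-\rho^2$. Hence $|\partial_nF(x)|\le X(1-\rho^2)<\alpha$.

The penalty is locally constant on $U$, and its slope exceeds $|\partial_nF(x)|$ off $U$. Each of the $2^k$ fits is therefore a local minimizer.

*Part 2.* Condition (CC) at $x=te_n$ gives $\psi_n''(t)>MY/(t+b)^2$. Thus

$$\lambda_0\ge MY\int_0^\tau\frac{t\,dt}{(t+b)^2}.$$

This is impossible for $b=0$. For $b>0$ it forces $\tau<b$, because $MY(\log2-\frac12)>\lambda_0$. By concavity, $\beta(t)\ge\lambda_0\min(1,t/b)$.

At a nonzero local minimizer of $J_0$, (24) gives $|\partial_nF|\le14M<\lambda_0/b$. If its nonzero entries exceed $b$, it is therefore a local minimizer of the B-rex criterion. ∎
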